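# The Guaranteed Value of Groups in False Discovery Rate Control

Claude

*Autonomous unpublished manuscript*

## Abstract

Hu, Zhao, and Zhou (2010) showed that, under a convexity condition, their group Benjamini–Hochberg (GBH) procedure is asymptotically no less powerful than the Benjamini–Hochberg (BH) procedure. We determine how far this guarantee can be improved. Suppose that the tests are independent, that the nonnull *p*-values have a common nonincreasing density $f$, and that $u^\kappa f(u)$ is nondecreasing on an interval containing the rejection thresholds. Their condition is the case $\kappa=2$. The gain of a procedure is the factor by which the false discovery odds of BH must be raised to match its limiting power, in the worst case over $f$. We prove that the log gain of GBH equals the Rényi divergence of order $2-\kappa$ between the group labels of signals and of nulls. The best log gain of any procedure controlling the false discovery rate is the divergence of order $1/\kappa$. At $\kappa=2$, therefore, GBH guarantees no improvement, whereas the square roots of its weights are minimax. For $\kappa=2$ we also characterize the weighting rules that never lose to BH, and show that the square-root rule, unlike GBH, keeps its advantage when the proportions are estimated inconsistently by a fixed-cutoff estimator.

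**Keywords:** Adaptive procedure; Group structure; Minimax power; *p*-value weighting; Rényi divergence

## 1. INTRODUCTION

The procedure of Benjamini and Hochberg (1995) controls the false discovery rate (FDR) by applying one threshold to all *p*-values. When hypotheses fall into groups with different shares of signals, it is natural to let the threshold depend on the group. The GBH procedure of Hu, Zhao, and Zhou (2010), hereafter HZZ, makes it proportional to the odds that a member of the group is a signal. This requires no knowledge of the distribution $F$ of the nonnull *p*-values. Theorem 3 of HZZ shows that GBH asymptotically does at least as well as BH if $F$ is common to all groups, $x\mapsto F(t/x)$ is convex, and the null proportions are estimated consistently. HZZ call the weights quasi-optimal, and their Remark 1 suggests that the advantage persists for inconsistent estimators.

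Several authors have studied the choice of weights. Genovese, Roeder, and Wasserman (2006) established FDR control for weighted BH procedures. Roquain and van de Wiel (2009) and Cai and Sun (2009) derived optimal procedures for known alternatives. Durand (2019) learned the weights from the data and proved asymptotic optimality among weighted step-up procedures, provided that the estimated null proportions converge to a common multiple of the true ones. He also gave a numerical example, outside that condition, in which learned weights lose to BH. Li and Barber (2019), Ignatiadis and Huber (2021), and Zhao and Zhou (2024) obtained finite-sample FDR bounds for data-driven weights.

To our knowledge, this literature does not determine how much improvement over BH can be guaranteed. We answer that question for independent tests with a common alternative. We place the HZZ condition in a scale of conditions indexed by $\kappa>0$, and assume that the thresholds stay in the range where the condition holds. If $D_a$ denotes the Rényi divergence of order $a$ between the group labels of signals and of nulls, then

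$$\text{gain of GBH}=e^{D_{2-\kappa}},\qquad \text{best gain of any procedure}=e^{D_{1/\kappa}}.$$

The upper bound holds even for procedures that are told $F$. The HZZ condition is $\kappa=2$, and $D_0=0$. It is thus the exact point at which the guarantee for GBH vanishes. The extremal case is a familiar one: with Laplace noise and strong signals, GBH has exactly the limiting power of BH. Under the same condition, square-root weights have a gain that exceeds one whenever the groups differ, and that can be arbitrarily large.

The underlying optimization is known in information theory. Maximizing a power mean of returns leads to a Rényi divergence (Bleuler, Lapidoth, and Pfister 2020; see also Campbell 1965), and the GBH weights correspond to the proportional bets of Kelly (1956). Press (2009) obtained a square-root rule in a screening problem. Our contribution is to show that this optimization gives the exact worst-case power of FDR procedures, and to work out the consequences for GBH.

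Section 2 treats known proportions. It contains the two formulas above and a description of all safe and all admissible weightings. Section 3 gives a data-driven square-root procedure and two counterexamples to the suggestion in Remark 1 of HZZ. Section 4 is a summary, and the proofs are in the Appendix.

## 2. THE ORACLE CASE

### 2.1 Preliminaries

We use the Bayesian model of Section 2.2 of HZZ, with random group labels. The triples $(G_i,H_i,P_i)$, $i=1,\dots,N$, are independent and identically distributed, with

$$\Pr(G_i=g)=\pi_g>0,\qquad \Pr(H_i=1\mid G_i=g)=p_g\in(0,1),\qquad g=1,\dots,K.$$

Given $G_i$ and $H_i$, the *p*-value $P_i$ is uniform if $H_i=0$ and has distribution function $F$ if $H_i=1$. We call $(\pi_g,p_g)_{g\le K}$ the *design*. It is fixed as $N\to\infty$, and the $p_g$ are not all equal. Put $\bar p=\sum_g\pi_gp_g$ and

$$r_g=\frac{p_g}{1-p_g},\qquad S_g=\frac{\pi_gp_g}{\bar p},\qquad Q_g=\frac{\pi_g(1-p_g)}{1-\bar p},\qquad L_g=\frac{S_g}{Q_g}.$$

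Thus $S$ and $Q$ are the label distributions of signals and of nulls, and $L_g$ is proportional to the odds $r_g$. For real $a$, let

$$D_a=\frac1{a-1}\log\sum_gQ_gL_g^a\quad(a\ne1),\qquad D_1=\sum_gS_g\log L_g.$$

Since $e^{D_a}$ is the power mean of order $a-1$ of $L$ under $S$, the function $a\mapsto D_a$ is strictly increasing. Also $D_0=0$.

Fix $\tau\in(0,1]$. For $\kappa>0$, let $\mathcal F_\kappa$ be the class of distributions on $[0,1]$ with a nonincreasing density $f$ such that

$$u\mapsto u^\kappa f(u)\ \text{ is nondecreasing on }(0,\tau).\tag{2.1}$$

Such an $f$ is positive and continuous on $(0,\tau)$. For $\kappa=2$, (2.1) says that $x\mapsto F(t/x)$ is convex wherever $t/x<\tau$, which is the HZZ condition.

A *weighting* is a positive vector $w$ with $\sum_gQ_gw_g=1$. The procedure $\mathrm{BH}(w)$ applies BH at level $\alpha\in(0,1)$ to the values $(1-\bar p)P_i/w_{G_i}$. Its FDR is at most $\alpha$ by the usual BH bound, because $\Pr(P_i/w_{G_i}\le t\mid H_i=0)\le t$. The choice $w\equiv1$ gives oracle BH, and $w=L$ gives oracle GBH; see (2.10) of HZZ. Write

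$$\omega=\frac{\alpha}{1-\alpha}\cdot\frac{\bar p}{1-\bar p}.$$

We consider weightings that satisfy

$$\omega\max_gw_g<\tau,\tag{2.2}$$

which keeps the limiting thresholds inside $(0,\tau)$. Weights proportional to $r_g^\gamma$ with $0\le\gamma\le1$ lie between $\min_gL_g$ and $\max_gL_g$. For all of them, (2.2) holds as soon as $\alpha\max_gr_g/(1-\alpha)<\tau$.

Let $T$ and $V$ be the numbers of true and false discoveries, and let $N_1$ be the number of signals. The *power* is $T/N_1$. With $\sup\varnothing=0$, define

$$\Psi_w(\beta)=\sum_gS_gF(\omega w_g\beta),\qquad \beta_w(F)=\sup\{\beta\in[0,1]:\Psi_w(\beta)>\beta\},$$

$$b_F(x)=\sup\{\beta\in[0,1]:F(x\beta)>\beta\}.$$

By Lemma 2 in the Appendix, the power of $\mathrm{BH}(w)$ converges in probability to $\beta_w(F)$, except possibly in the critical case $\Psi_w'(0+)=1$, where $\beta_w(F)=0$. The limit is the same if the $p_g$ are replaced by consistent estimators. Oracle BH corresponds to $b_F(\omega)$.

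**Definition 1** (Gain). A sequence of procedures *attains* power $\beta$ if $\Pr(T/N_1\ge\beta-\varepsilon)\to1$ for every $\varepsilon>0$. Its *gain* on $\mathcal F_\kappa$ is the supremum of those $h>0$ for which it attains $b_F(h\omega)$ under every $F\in\mathcal F_\kappa$.

The benchmark $b_F(h\omega)$ is the power of BH when the odds $\alpha/(1-\alpha)$ are multiplied by $h$. It is also the power of BH at level $\alpha$ when every nonnull *p*-value is divided by $h$. Requiring the power in probability excludes gambles such as rejecting everything with probability $\alpha$. In this language, Theorem 3 of HZZ says that GBH has gain at least one on $\mathcal F_2$.

### 2.2 The Gain of a Weighting

For a positive vector $w$, define the power mean

$$M_\kappa(w)=\Big(\sum_gS_gw_g^{1-\kappa}\Big)^{1/(1-\kappa)}\quad(\kappa\neq1),\qquad M_1(w)=\prod_gw_g^{S_g}.$$

The first lemma extends the Jensen argument in Lemma 1 of HZZ, which is the case $\kappa=2$, $w=L$.

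**Lemma 1.** If $F\in\mathcal F_\kappa$ and $0<t\max_gw_g<\tau$, then $\sum_gS_gF(tw_g)\ge F(tM_\kappa(w))$. Equality holds if $f(u)$ is proportional to $u^{-\kappa}$ on $[t\min_gw_g,\,t\max_gw_g]$.

**Theorem 1.** Under (2.2), the gain of $\mathrm{BH}(w)$ on $\mathcal F_\kappa$ equals $M_\kappa(w)$. In particular, if $L$ satisfies (2.2), the gain of GBH equals $e^{D_{2-\kappa}}$. This is greater than one for $\kappa<2$, equal to one for $\kappa=2$, and less than one for $\kappa>2$.

Hence the exponent 2 in the HZZ condition cannot be increased for any such design.

**Remark 1.** The guarantee has a finite-sample form. Let $c_k=\alpha k/\{N(1-\bar p)\}$ and suppose that $c_N\max_gw_g<\tau$. The value $P_i/w_{G_i}$ is at most $c_k$ with probability $c_k$ for a null, and with probability at least $F(M_\kappa(w)c_k)$ for a signal. A step-up procedure depends monotonically on these comparisons and on nothing else. For every $N$, a quantile coupling therefore makes $\mathrm{BH}(w)$ reject everything that oracle BH rejects after the nonnull *p*-values are divided by $M_\kappa(w)$.

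### 2.3 A Bound for All Procedures

We now allow any procedure based on the *p*-values, the labels, the realized number of signals in each group, and independent randomization. It may also depend on the design and on $F$. Let

$$w^*_g=L_g^{1/\kappa}\Big/\sum_hQ_hL_h^{1/\kappa}.$$

**Theorem 2.** Suppose that $w^*$ satisfies (2.2). Then $\mathrm{BH}(w^*)$ has gain $e^{D_{1/\kappa}}$ on $\mathcal F_\kappa$. Moreover, there is an $F\in\mathcal F_\kappa$ under which no sequence of procedures with $\limsup\mathrm{FDR}\le\alpha$ attains a power above $b_F(e^{D_{1/\kappa}}\omega)$. Thus $e^{D_{1/\kappa}}$ is the largest gain compatible with asymptotic FDR control.

Since $2-\kappa\le1/\kappa$, with equality only at $\kappa=1$, GBH is minimax exactly when $\kappa=1$. Under the HZZ condition, the minimax weights are proportional to $\sqrt{r_g}$, and the best gain is

$$e^{D_{1/2}}=A^{-2},\qquad A=\sum_g\sqrt{S_gQ_g}.\tag{2.3}$$

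This is unbounded already for two groups. The four pairs of null proportions simulated by HZZ are $(0.9,0.2)$, $(0.8,0.4)$, $(0.99,0.9)$, and $(0.999,0.9)$, with equal group sizes. For these designs, (2.3) equals 2.02, 1.21, 1.30, and 1.74, while the gain of GBH is one.

**Example 1** (Laplace noise). For a one-sided test of a shift $\theta>0$ in standard Laplace noise,

$$F(u)=\begin{cases}e^\theta u,&u\le e^{-\theta}/2,\\ 1-e^{-\theta}/(4u),&e^{-\theta}/2\le u\le1/2,\\ 1-e^{-\theta}(1-u),&u\ge1/2.\end{cases}$$

This belongs to $\mathcal F_2$ with $\tau=1$. If $e^{-\theta}<\omega w_g\le1/2$ for all $g$, then $\Psi_w(\beta)=1-e^{-\theta}/\{4\omega M_2(w)\beta\}$ on $[1/2,1]$. Hence

$$\beta_w(F)=\frac12+\frac12\sqrt{1-\frac{e^{-\theta}}{\omega M_2(w)}}.\tag{2.4}$$

Suppose that $e^{-\theta}<\alpha r_g/(1-\alpha)\le1/2$ for all $g$. Then GBH and BH have exactly the same limiting power, however much the groups differ. The square-root weights multiply $\beta(1-\beta)$ by $A^2$. The proof of Theorem 2 applies to this $F$ and shows that no procedure controlling the FDR attains more.

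**Example 2** (Normal means). Let $z_u=\Phi^{-1}(1-u)$ and $F(u)=1-\Phi(z_u-\theta)$. The function $-uf'(u)/f(u)=\theta u/\varphi(z_u)$ is increasing, so $F\in\mathcal F_\kappa$ for $\kappa=\theta\tau/\varphi(z_\tau)$.

The power mean also governs the sparse limit. Fix $S$, $Q$, $w$, and $\kappa>1$, let $\bar p\to0$, and set $\theta=\kappa z_\omega$. Uniformly for $s$ in compact subsets of $(0,\infty)$, Mills' ratio gives $z_{s\omega}=z_\omega-(\log s+o(1))/z_\omega$. It follows that $\{1-F(s\omega)\}/\{1-F(\omega)\}\to s^{1-\kappa}$. Both $\beta_w(F)$ and $b_F(\omega)$ tend to one, so

$$\frac{1-\beta_w(F)}{1-b_F(\omega)}\to M_\kappa(w)^{1-\kappa}.$$

In this limit, GBH misses fewer signals than BH for $\kappa<2$ and more for $\kappa>2$.

### 2.4 Comparison of Weighting Rules

Here $\kappa=2$. A *rule* is a function $v:(0,\infty)\to(0,\infty)$, used by taking $w_g\propto v(r_g)$. It is *safe* if its gain on $\mathcal F_2$ is at least one for every design and level satisfying (2.2).

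For a fixed design and level, consider the weightings that satisfy (2.2). One of them, $w$, is *admissible* if no other, $w'$, has $\beta_{w'}(F)\ge\beta_w(F)$ for all $F\in\mathcal F_2$, with strict inequality for some $F$.

**Theorem 3.**

(a) A rule $v$ is safe if and only if $v(r)$ is nondecreasing and $v(r)/r$ is nonincreasing.

(b) If $r_1<\dots<r_K$, a weighting satisfying (2.2) is admissible if and only if $w_g/\sqrt{r_g}$ is nondecreasing in $g$.

For differentiable rules, safety and admissibility together amount to

$$\frac12\le\frac{d\log v}{d\log r}\le1.$$

The square-root rule is one endpoint of this range and GBH is the other. So no weighting improves on GBH uniformly, and no steeper rule satisfies Theorem 3 of HZZ.

## 3. ESTIMATED PROPORTIONS

### 3.1 An Adaptive Square-Root Procedure

Fix $\lambda\in(0,1)$. Let $n_g$ be the size of group $g$, let $B_g$ be the number of its *p*-values above $\lambda$, and let $e_g$ be the $g$th unit vector. Empty groups are ignored.

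**Definition 2** (The adaptive procedure with exponent $\gamma\in[0,1]$).

1. For a count vector $B$, let $\zeta_g(B)$ be $B_g/\{(1-\lambda)n_g\}$ truncated to $[1/(2N),1-1/(2N)]$. Put
$$v_g(B)=\Big(\frac{1-\zeta_g(B)}{\zeta_g(B)}\Big)^\gamma,\qquad Z(B)=\sum_h\frac{B_hv_h(B)}{1-\lambda}.$$
2. Set $\hat w_g=Nv_g(B+e_g)/Z(B+e_g)$.
3. Find the largest $k\in\{0,\dots,N\}$ for which at least $k$ indices satisfy $P_i\le\min(\lambda,\alpha k\hat w_{G_i}/N)$, and reject those hypotheses.

For $\gamma=0$, this is the adaptive BH procedure of Storey, Taylor, and Siegmund (2004). For $\gamma=1$, its weights have the same limits as those of adaptive GBH with the fixed-$\lambda$ estimator in Remark 5 of HZZ. The shift by $e_g$ is a leave-one-out device of the kind used by Zhao and Zhou (2024) and Ignatiadis, Wang, and Ramdas (2026).

For concave nonuniform $F$, the estimated null proportion converges to $1-cp_g$, where $c=\{F(\lambda)-\lambda\}/(1-\lambda)\in(0,1]$. When $c<1$, the estimator is inconsistent and also violates the proportionality condition of Durand (2019). Put

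$$\tilde c=\frac{c-\alpha}{1-\alpha},\qquad\tilde\omega=\frac{\alpha}{1-\alpha}\cdot\frac{\bar p}{1-\tilde c\bar p}.$$

**Theorem 4.**

(a) For independent *p*-values with uniform nulls, the procedure in Definition 2 has $\mathrm{FDR}\le\alpha$ for every $N$.

(b) In the model of Section 2.1, let $F\in\mathcal F_2$ be nonuniform. Assume $\alpha\le1/2$, $\alpha\max_gr_g/(1-\alpha)<\min(\tau,\lambda)$, and $\tilde\omega f(0+)>1$. For $\gamma=0$, the limiting power is $b_F(\tilde\omega)>0$. For $\gamma=1/2$, it is at least $b_F(h\tilde\omega)>b_F(\tilde\omega)$, where $h>1$ is given by (A.3). Here $h=A^{-2}$ if $c=1$, and $h=A^{-2}\{1+O(\max_gp_g)\}$ as $\max_gp_g\to0$, uniformly in $F$.

(c) Assume $\alpha\max_gr_g/(1-\alpha)<\min(1/2,\lambda)$. For Laplace noise and all sufficiently large $\theta$, the limiting power for $\gamma=1$ is strictly smaller than that for $\gamma=0$.

Consistency therefore cannot be dropped from the power guarantee for GBH. With this estimator, it can be dropped once the weights are replaced by their square roots.

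### 3.2 The Least-Slope Estimator

The loss in Theorem 4(c) is small. It can be almost total for the least-slope (LSL) estimator of Benjamini and Hochberg (2000), which HZZ use in their data analysis. In a group of size $n$, put $l_j=(n+1-j)/(1-P_{(j)})$, and let $J$ be the first $j\ge2$ with $l_j>l_{j-1}$. The estimated null proportion is $\hat\pi=\min\{1,(\lfloor l_J\rfloor+1)/n\}$. Das (2024) noted that this estimator is inconsistent. What matters for GBH is the ratio of $1-\hat\pi$ across groups, and this ratio degenerates.

**Theorem 5.** In the model of Section 2.1, let $F$ be the Normal alternative with a fixed $\theta>0$, and suppose that $p_1>p_g$ for all $g\ne1$. Then the thresholds of the adaptive LSL GBH procedure in all groups $g\ne1$ tend to zero in probability. Its power is therefore at most $S_1+o_P(1)$.

For example, take $\alpha=0.05$, $\theta=4$, $(\pi_1,\pi_2)=(0.01,0.99)$, and $(p_1,p_2)=(0.2,0.1)$. Then $F\in\mathcal F_2$ and $L$ satisfies (2.2), both with $\tau=0.05$. Ordinary BH has limiting power above 0.9, and LSL BH rejects at least as much. The power of LSL GBH is asymptotically below 0.02. Our bound on the thresholds decays only like a small power of $\log N$, so this limits the asymptotic theory and does not predict behavior at usual sample sizes.

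## 4. SUMMARY

For independent tests with a common alternative in $\mathcal F_\kappa$ and thresholds satisfying (2.2), the best guaranteed gain over BH is $e^{D_{1/\kappa}}$, and GBH secures $e^{D_{2-\kappa}}$. Under the HZZ condition, the guarantee can be raised from 1 to $A^{-2}$ by taking square roots of the weights, and no procedure can raise it further. These are worst-case statements, and a procedure that learns $F$ may gain more for a particular alternative. We have not treated group-specific alternatives or a growing number of groups.

## References

Benjamini Y, Hochberg Y. Controlling the False Discovery Rate: A Practical and Powerful Approach to Multiple Testing. Journal of the Royal Statistical Society, Ser B. 1995; 57:289–300.

Benjamini Y, Hochberg Y. On the Adaptive Control of the False Discovery Rate in Multiple Testing With Independent Statistics. Journal of Educational and Behavioral Statistics. 2000; 25:60–83.

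Bleuler C, Lapidoth A, Pfister C. Conditional Rényi Divergences and Horse Betting. Entropy. 2020; 22:316.

Cai TT, Sun W. Simultaneous Testing of Grouped Hypotheses: Finding Needles in Multiple Haystacks. Journal of the American Statistical Association. 2009; 104:1467–1481.

Campbell LL. A Coding Theorem and Rényi's Entropy. Information and Control. 1965; 8:423–429.

Das N. Estimation of Proportion of Null Hypotheses Under Dependence. 2024. arXiv:2409.04100.

Durand G. Adaptive *p*-Value Weighting With Power Optimality. Electronic Journal of Statistics. 2019; 13:3336–3385.

Genovese CR, Roeder K, Wasserman L. False Discovery Control With *p*-Value Weighting. Biometrika. 2006; 93:509–524.

Hu JX, Zhao H, Zhou HH. False Discovery Rate Control With Groups. Journal of the American Statistical Association. 2010; 105:1215–1227.

Ignatiadis N, Huber W. Covariate Powered Cross-Weighted Multiple Testing. Journal of the Royal Statistical Society, Ser B. 2021; 83:720–751.

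Ignatiadis N, Wang R, Ramdas A. Tiny but Uniform Improvements of Adaptive BH Procedures via Compound e-Values. 2026. arXiv:2603.21424.

Kelly JL. A New Interpretation of Information Rate. Bell System Technical Journal. 1956; 35:917–926.

Li A, Barber RF. Multiple Testing With the Structure-Adaptive Benjamini–Hochberg Algorithm. Journal of the Royal Statistical Society, Ser B. 2019; 81:45–74.

Press WH. Strong Profiling Is Not Mathematically Optimal for Discovering Rare Malfeasors. Proceedings of the National Academy of Sciences. 2009; 106:1716–1719.

Roquain E, van de Wiel MA. Optimal Weighting for False Discovery Rate Control. Electronic Journal of Statistics. 2009; 3:678–711.

Storey JD, Taylor JE, Siegmund D. Strong Control, Conservative Point Estimation and Simultaneous Conservative Consistency of False Discovery Rates: A Unified Approach. Journal of the Royal Statistical Society, Ser B. 2004; 66:187–205.

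Zhao H, Zhou H. τ-Censored Weighted Benjamini–Hochberg Procedures Under Independence. Biometrika. 2024; 111:479–496.

## APPENDIX: PROOFS

Let $\Psi:[0,1]\to[0,1]$ be continuous and concave with $\Psi(0)=0$, and let $\beta^*=\sup\{\beta:\Psi(\beta)>\beta\}$. We use three elementary facts.

- We have $\beta^*>0$ if and only if $\Psi'(0+)>1$. In that case $\Psi(\beta)-\beta$ is positive on $(0,\beta^*)$, zero at $\beta^*$, and negative afterwards.
- Increasing $\Psi$ pointwise does not decrease $\beta^*$.
- If $\beta^*>0$ and the increase is strict at $\beta^*$, then $\beta^*$ increases strictly.

The next lemma is the usual convergence argument for step-up thresholds, as in Storey, Taylor, and Siegmund (2004) and HZZ.

**Lemma 2.** Let $F$ be continuous and concave with $F(0)=0$. Consider Step 3 of Definition 2 with $\lambda\in(0,1]$ and any weights $\hat w_g\xrightarrow{P}a_g\in(0,\infty)$. Suppose that $\eta=\sum_g\pi_g(1-p_g)a_g\le1$. Put

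$$u_g=\frac{\alpha\bar pa_g}{1-\alpha\eta},\qquad\Psi(\beta)=\sum_gS_gF(u_g\beta).$$

If $\max_gu_g<\lambda$ and $\Psi'(0+)\ne1$, the power converges in probability to $\beta^*$.

For $\mathrm{BH}(w)$, take $\lambda=1$ and $a_g=w_g/(1-\bar p)$, so that $\eta=1$ and $u_g=\omega w_g$.

### Proof of Lemma 2

Let $C_g(t)=(1-p_g)t+p_gF(t)$. By the Glivenko–Cantelli theorem and uniform continuity, the fraction of indices with $P_i\le\min(\lambda,\alpha x\hat w_{G_i})$ converges in probability, uniformly in $x\in[0,1]$, to

$$C(x)=\sum_g\pi_gC_g(\min(\lambda,\alpha xa_g)).$$

Set $\beta=(1-\alpha\eta)x/\bar p$, so that $\alpha xa_g=u_g\beta$. For $\beta\le1$, we have $C(x)-x=\bar p\{\Psi(\beta)-\beta\}$. For $\beta>1$, we have $C(x)-x\le\bar p(1-\beta)<0$. So $C(x)-x$ is positive for $0<\beta<\beta^*$ and negative for $\beta>\beta^*$. The selected thresholds therefore converge to $u_g\beta^*$, and the power converges to $\Psi(\beta^*)=\beta^*$. ∎

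### Proof of Lemma 1

Let $\phi(u)=u^{1-\kappa}/(1-\kappa)$, or $\phi(u)=\log u$ if $\kappa=1$. This function is increasing, and the derivative of $F\circ\phi^{-1}$ at $\phi(u)$ is $u^\kappa f(u)$. Thus $F\circ\phi^{-1}$ is convex on $\phi((0,\tau))$, and it is affine where $u^\kappa f(u)$ is constant. Since $\sum_gS_g\phi(tw_g)=\phi(tM_\kappa(w))$, Jensen's inequality gives both claims. ∎

### Proof of Theorem 1

Write $M=M_\kappa(w)$. By Lemma 1 and (2.2), $\Psi_w(\beta)\ge F(M\omega\beta)$ on $[0,1]$. Hence $\beta_w(F)\ge b_F(M\omega)$, and the gain is at least $M$.

For the converse, let $F_\varepsilon$ have density proportional to $\max(u,\varepsilon)^{-\kappa}$ on $(0,\tau]$, and zero beyond $\tau$. Then $F_\varepsilon\in\mathcal F_\kappa$. As $\varepsilon\downarrow0$, we have $F_\varepsilon(u)\to(u/\tau)^{\max(1-\kappa,0)}$ for $0<u\le\tau$. The exponent is less than one. We can therefore choose $\beta_0\in(0,1)$, and then $\varepsilon$, so that

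$$\varepsilon<\omega\beta_0\min_gw_g,\qquad F_\varepsilon\big(\omega\beta_0\min_gw_g\big)>\beta_0.$$

Take $F=F_\varepsilon$. By the equality case of Lemma 1, $\Psi_w(\beta)=F(M\omega\beta)$ on $[\beta_0,1]$, and this exceeds $\beta$ at $\beta_0$. So the limiting power of $\mathrm{BH}(w)$ is $b_F(M\omega)>\beta_0$. Since $F$ is strictly increasing on $(0,\tau)$ and $M\omega<\tau$, we have $b_F(h\omega)>b_F(M\omega)$ for every $h>M$. The gain is thus exactly $M$.

Finally, $\sum_gS_gL_g^{1-\kappa}=\sum_gQ_gL_g^{2-\kappa}$, so $M_\kappa(L)=e^{D_{2-\kappa}}$. For $\kappa=1$ this holds by definition. ∎

### Proof of Theorem 2

Let $W=\sum_gQ_gL_g^{1/\kappa}$. For $\kappa\ne1$, we have $\sum_gS_g(w_g^*)^{1-\kappa}=W^\kappa$, so $M_\kappa(w^*)=W^{\kappa/(1-\kappa)}=e^{D_{1/\kappa}}$. For $\kappa=1$, we have $w^*=L$. The first claim follows from Theorem 1.

The second claim uses a Neyman–Pearson argument, as in Cai and Sun (2009). Take the $F$ constructed in the preceding proof for $w=w^*$. Put $\beta=b_F(e^{D_{1/\kappa}}\omega)$ and $t_g=\omega\beta w_g^*\in(\varepsilon,\tau)$. Then $L_gf(t_g)$ equals a constant $\mu>0$, and $F(t_g)>t_gf(t_g)$. Consequently,

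$$\beta=\sum_gS_gF(t_g)>\mu\sum_gQ_gt_g=\mu\omega\beta,$$

so that $\mu\omega<1$.

Let $\mathcal R$ be the rejection set of any procedure. Put $y=T/(N\bar p)$ and $x=V/\{N(1-\bar p)\}$. Then

$$y-\mu x=\frac1N\sum_{i\in\mathcal R}Y_i,\qquad Y_i=\frac{H_i}{\bar p}-\mu\,\frac{1-H_i}{1-\bar p}.$$

Condition on the labels, the *p*-values, and the randomization. The $Y_i$ are then independent and bounded, with means $m_i=E(Y_i\mid G_i,P_i)$. The set $\mathcal R$ is one of at most $(N+1)^K$ fixed sets, one for each possible vector of signal counts. Hoeffding's inequality and a union bound over these sets give

$$y-\mu x\le\frac1N\sum_i(m_i)_++o_P(1).$$

By the law of large numbers and the monotonicity of $f$, the average on the right converges to

$$\sum_g\int_0^1\{S_gf(u)-\mu Q_g\}_+\,du=\sum_g\{S_gF(t_g)-\mu Q_gt_g\}=\beta(1-\mu\omega).$$

Fix $\beta'>\beta$. On the event $\{T/N_1\ge\beta'\}$, we obtain

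$$\frac xy\ge\omega+\frac{(1-\mu\omega)(1-\beta/\beta')}{\mu}-o_P(1).$$

The value $x/y=\omega$ corresponds to $V/(V+T)=\alpha$. So there is a $\delta>0$ such that the false discovery proportion is at least $\alpha+\delta$ on this event, outside a set of vanishing probability. If $\limsup\mathrm{FDR}\le\alpha$, then

$$\limsup\Pr(T/N_1\ge\beta')\le\frac{\alpha}{\alpha+\delta}<1.$$

No power above $\beta$ is attained. Since $b_F(h\omega)>\beta$ for $h>e^{D_{1/\kappa}}$, the gain is at most $e^{D_{1/\kappa}}$. ∎

### Proof of Theorem 3

(a) We have $S_g=Q_gr_g/E_Qr$. For $w_g\propto v_g=v(r_g)$, it follows that

$$\frac1{M_2(w)}=\Big(\sum_gQ_gv_g\Big)\Big(\sum_g\frac{S_g}{v_g}\Big)=1-\frac{\operatorname{Cov}_Q(v,\,r/v)}{E_Qr}.\tag{A.1}$$

If $v$ and $r/v$ are both nondecreasing, the covariance is nonnegative, and the rule is safe by Theorem 1.

Otherwise, one of these two functions strictly decreases between some $r<r'$. Their product is increasing, so the other strictly increases. A two-group design with odds $r$ and $r'$ then has negative covariance. For $\alpha$ small enough that (2.2) holds, its gain is less than one.

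(b) Suppose that $w_h/w_g<\sqrt{r_h/r_g}$ for some $g<h$. Replace $(w_g,w_h)$ by $(w_g-s/Q_g,\,w_h+s/Q_h)$. For $s$ in some interval $[0,s_0]$, this remains a weighting that satisfies (2.2) and the same strict inequality. Along this path, for every $F\in\mathcal F_2$ and $t=\omega\beta\in(0,\omega]$,

$$\frac{f(tw_h)}{f(tw_g)}\ge\min\{1,(w_g/w_h)^2\}>\frac{L_g}{L_h}.$$

The derivative of $\Psi_w(\beta)$ in $s$ is $t\{L_hf(tw_h)-L_gf(tw_g)\}>0$. So $\beta_w(F)$ never decreases, and it increases whenever it is positive. Thus $w$ is not admissible.

Conversely, let $w_g/\sqrt{r_g}$ be nondecreasing, so that $w_1<\dots<w_K$. Define a continuous function $\psi$ on $(0,\infty)$ by setting $\psi(w_g)=1/L_g$ and making $\log\psi(x)$ piecewise linear in $\log x$. Use slope $-1/2$ below $w_1$ and slope $-2$ above $w_K$. All slopes lie in $[-2,0)$, and $I(x)=\int_0^x\psi$ is bounded.

The function $tI(\tau/t)$ tends to zero as $t\downarrow0$. By (2.2), it exceeds $\omega\sum_gS_gI(w_g)$ at $t=\omega$. Choose $t\in(0,\omega)$ at which the two are equal, and set

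$$F(u)=\frac{I(\min(u,\tau)/t)}{I(\tau/t)}.$$

Then $F\in\mathcal F_2$ is strictly concave on $[0,\tau]$. The number $\beta=t/\omega$ satisfies $\Psi_w(\beta)=\beta$, so $\beta_w(F)=\beta$. Also $L_gf(tw_g)$ equals a constant $\mu$. For any other weighting $w'$ satisfying (2.2), strict concavity gives

$$\Psi_{w'}(\beta)<\Psi_w(\beta)+t\mu\sum_gQ_g(w_g'-w_g)=\beta.$$

Hence $\beta_{w'}(F)<\beta_w(F)$, and $w$ is admissible. ∎

### Proof of Theorem 4

(a) Condition on the labels and on which hypotheses are null. For a null $i$ in group $g$, let $B^{-i}$ be the count vector of the other *p*-values. Let $k_i\ge1$ be the number of rejections when $P_i$ is replaced by zero.

If $i$ is rejected, then $P_i\le\lambda$ and $B=B^{-i}$. Replacing $P_i$ by zero then changes neither the weights nor the number of rejections. Since $P_i$ is independent of $(B^{-i},k_i)$, the contribution of $i$ to the FDR is at most

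$$\alpha E\left[\frac{v_g(B^{-i}+e_g)}{Z(B^{-i}+e_g)}\right]=\alpha E\left[\frac{\mathbf 1\{P_i>\lambda\}\,v_g(B)}{(1-\lambda)Z(B)}\right],$$

with $0/0=0$. By the definition of $Z$, these terms sum to at most $\alpha$.

(b) Write $\zeta_g=1-cp_g$, $\rho_g=cp_g/\zeta_g$, and $v_g=\rho_g^\gamma$. Then $\hat w_g\xrightarrow{P}a_g=v_g/\sum_h\pi_h\zeta_hv_h$. Since $\zeta_g\ge1-p_g$, we have $\eta\le1$ in Lemma 2. Since $0\le\gamma\le1$,

$$\max_ga_g\le\frac{\max_g\rho_g}{\sum_h\pi_h\zeta_h\rho_h}=\frac{\max_g\rho_g}{c\bar p}\le\frac{\max_gr_g}{\bar p}.$$

Thus $u_g\le\alpha\max_hr_h/(1-\alpha)<\min(\tau,\lambda)$. The identity $\zeta_g-\alpha(1-p_g)=(1-\alpha)(1-\tilde cp_g)$ gives

$$u_g=\tilde\omega\tilde w_g,\qquad\tilde w_g=\frac{v_g}{\sum_h\tilde Q_hv_h},\qquad\tilde Q_g=\frac{\pi_g(1-\tilde cp_g)}{1-\tilde c\bar p}.\tag{A.2}$$

For $\gamma=0$, we have $\tilde w\equiv1$, and the limiting power is $b_F(\tilde\omega)>0$. For $\gamma=1/2$, define

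$$h=M_2(\tilde w)=\Big(\sum_g\tilde Q_gv_g\Big)^{-1}\Big(\sum_g\frac{S_g}{v_g}\Big)^{-1}.\tag{A.3}$$

Let $\tilde r_g=p_g/(1-\tilde cp_g)$. Since $S_g\propto\tilde Q_g\tilde r_g$, identity (A.1) holds with $(\tilde w,\tilde Q,\tilde r)$ in place of $(w,Q,r)$. As a function of $p=p_g$, the weight $v$ is strictly increasing, and

$$\frac{d\log(\tilde r/v)}{d\log p}=\frac1{1-\tilde cp}-\frac1{2(1-cp)}.$$

This derivative is positive exactly when $(2c-\tilde c)p<1$. That inequality holds because, for $\alpha\le1/2$,

$$2c-\tilde c=\frac{c(1-2\alpha)+\alpha}{1-\alpha}\le1.$$

The covariance in (A.1) is therefore positive, and $h>1$. By Lemma 1, $\Psi(\beta)\ge F(h\tilde\omega\beta)$. In particular $\Psi'(0+)>1$, so Lemma 2 gives a limiting power of at least $b_F(h\tilde\omega)>b_F(\tilde\omega)$.

If $c=1$, then $\tilde Q=Q$ and $h=A^{-2}$. In general, $c$ and $\tilde c$ lie in $[-1,1]$. Hence both $1/h$ and $A^2$ equal $\bar p^{-1}(\sum_g\pi_g\sqrt{p_g})^2\{1+O(\max_gp_g)\}$.

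(c) For Laplace noise, $F(\lambda)<1$, so $\tilde c<c<1$. Formula (A.2) and the bound on $u_g$ did not use $\alpha\le1/2$. For $\gamma=1$, the weight $v$ is strictly increasing in $p$, while $\tilde r/v\propto(1-cp)/(1-\tilde cp)$ is strictly decreasing. By (A.1), $M_2(\tilde w)<1$.

As $\theta\to\infty$, we have $c\to1$, and the $u_g$ converge to positive limits. For large $\theta$, therefore, $e^{-\theta}<u_g<1/2$ for both $\gamma=0$ and $\gamma=1$. The limiting powers are then given by (2.4) with $(\tilde\omega,\tilde w)$ in place of $(\omega,w)$, and the one for $\gamma=1$ is smaller. ∎

### Proof of Theorem 5

Condition on the labels and consider one group, of size $n$ and signal probability $p$. Its *p*-values have distribution function $C(u)=(1-p)u+pF(u)$, with a strictly decreasing density $d\ge1-p$. Let $X(u)$ count those at most $u$. The inequality $l_j>l_{j-1}$ is equivalent to

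$$P_{(j)}-P_{(j-1)}>\frac{1-P_{(j-1)}}{n+2-j}.\tag{A.4}$$

Fix $\varepsilon\in(0,1/2)$. Define $u^-<u^\circ<u^+$ as the points where $d$ equals $(1+\varepsilon)\log n$, $(1-\varepsilon)\log n$, and $(1-2\varepsilon)\log n$. Since $f(u)=\exp(\theta z_u-\theta^2/2)$, their Normal quantiles are $\theta^{-1}\log\log n+O(1)$, and the gaps between these quantiles have positive limits. So $u^+\to0$, while $C(u^-)$ and $C(u^+)-C(u^\circ)$ are both $n^{-o(1)}$. In particular, $X(u^\pm)/\{nC(u^\pm)\}\xrightarrow{P}1$.

We first bound $J$ from below. The spacings of the uniform order statistics $C(P_{(j)})$ are all at most $s=(1+\varepsilon/2)(\log n)/n$, except with probability at most $(n+1)(1-s)^n\to0$. For $2\le j\le X(u^-)$ and large $n$, this gives

$$P_{(j)}-P_{(j-1)}\le\frac{1+\varepsilon/2}{(1+\varepsilon)n}<\frac{1-u^-}{n}.$$

So (A.4) fails for these $j$, and $J>X(u^-)$ with probability tending to one.

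Next we bound $J$ from above. Place $n^{1-o(1)}$ disjoint intervals in $[u^\circ,u^+]$, each of probability $\delta=(1-\varepsilon/2)(\log n)/n$. The expected number of empty intervals is $n^{\varepsilon/2-o(1)}\to\infty$. Their indicators are negatively correlated, because $(1-2\delta)^n\le(1-\delta)^{2n}$. By Chebyshev's inequality, some interval is empty with probability tending to one. Its length is at least $(1-\varepsilon/2)/\{(1-\varepsilon)n\}$. The first *p*-value to its right has rank $j$ with $2\le j\le X(u^+)+1=o_P(n)$, so it satisfies (A.4). Hence $J\le X(u^+)+1$ with probability tending to one.

Since $l_J\ge n+1-J$, we have $1-\hat\pi\le J/n$. In the other direction, the $l_j$ are nonincreasing up to $J-1$, so $l_{J-1}\le\{n+1-X(u^-)\}/(1-u^-)$. All gaps between consecutive *p*-values are $O_P((\log n)/n)$, and $P_{(J-1)}\le u^+$, so $l_J\le l_{J-1}+O_P(\log n)$. Finally, $u^-\le C(u^-)/d(u^-)=o(C(u^-))$. Together these give

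$$\{1-o_P(1)\}\,C(u^-)\le1-\hat\pi\le\{1+o_P(1)\}\,C(u^+).\tag{A.5}$$

Now restore the group subscripts and fix $g\ne1$. Choose $\varepsilon$ so that $(1-2\varepsilon)/p_g>(1+\varepsilon)/p_1$. Then $f(u_g^+)/f(u_1^-)$ has a limit greater than one. So $z_{u_g^+}-z_{u_1^-}$ has a positive limit, while both quantiles diverge. It follows that

$$\frac{C_g(u_g^+)}{C_1(u_1^-)}\le\frac{1-\Phi(z_{u_g^+}-\theta)}{p_1\{1-\Phi(z_{u_1^-}-\theta)\}}\to0.$$

By (A.5), $\hat\pi_g\xrightarrow{P}1$ and $(1-\hat\pi_g)/(1-\hat\pi_1)\xrightarrow{P}0$. The GBH threshold in group $g$ is at most

$$\frac{\alpha(1-\hat\pi_g)}{\hat\pi_g\sum_h(n_h/N)(1-\hat\pi_h)}\le\frac{\alpha N}{n_1\hat\pi_g}\cdot\frac{1-\hat\pi_g}{1-\hat\pi_1}\xrightarrow{P}0.$$

Only $o_P(N)$ hypotheses outside group 1 are rejected, so the power is at most $S_1+o_P(1)$. ∎
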